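# A Near-Optimal Finite-Particle Convergence Rate for Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Stein variational gradient descent (SVGD) can approximate a distribution almost as well as any set of $n$ equally weighted points. For a dissipative target with an analytic Lipschitz score and an inverse multiquadric kernel of suitable scale, $n$-particle SVGD with a computable step size sequence reaches kernel Stein discrepancy $n^{-1+o(1)}$ within $n^{3/2}$ rounds. The best previous guarantee was order $n^{-1/2}$ after $n^2$ rounds. A matching lower bound shows that the exponent $-1$ is optimal. The SVGD update is unchanged and no noise is added: the gain comes from a new ordering of Chebyshev step sizes.

## 1 Introduction

Stein variational gradient descent (SVGD) [15] moves $n$ interacting particles so that their empirical measure approaches a target distribution $P$ on $\mathbb R^d$ (Algorithm 1). Its error is usually measured by the kernel Stein discrepancy (KSD) [5, 7, 14].

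> **Algorithm 1: $n$-particle SVGD [15]**
>
> **Input:** target density $p$, kernel $k$, particles $x_1,\dots,x_n$, step sizes $\epsilon_0,\dots,\epsilon_{m-1}$.
>
> For $t=0,\dots,m-1$, update all particles simultaneously by
> $$x_i\leftarrow x_i+\frac{\epsilon_t}{n}\sum_{j=1}^n\big[k(x_j,x_i)\nabla\log p(x_j)+\nabla_1k(x_j,x_i)\big].$$

Early analyses treated the infinite-particle limit [9, 13, 18]. Shi and Mackey [19, Thm. 3 and Cor. 2] gave the first finite-particle rate: with suitable step sizes, the best iterate has KSD of order $1/\sqrt{\log\log n}$. Banerjee, Balasubramanian, and Ghosal [3] improved this to $n^{-1/2}$ by tracking the entropy of the joint particle law relative to $P^{\otimes n}$. Liu, Ghosh, Lu, and Nowicki [17] extended the discrete-time result to a class containing Gaussian targets and reduced the number of rounds to $n^2$. Rates are also known for modified algorithms [4, 6, 8].

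The rate $n^{-1/2}$ is that of independent sampling from $P$. Experiments suggest that interacting particles can do better [20], and thinning algorithms provably can [12]. For SVGD itself we know of no published guarantee beyond $n^{-1/2}$.

This paper establishes the rate $n^{-1+o(1)}$ under analyticity assumptions. We start from the comparison with $P^{\otimes n}$ introduced in [3], recast as a statement about volume. Per unit of step size, SVGD increases log-volume by $n\,\mathrm{KSD}^2$ minus a term of order one, so the argument stops working at $\mathrm{KSD}\approx n^{-1/2}$. The order-one loss comes from repeated contraction along a few stiff directions. A block of Chebyshev steps can contract these directions very little, however long the block is.

We first order such a block so that it tolerates nonlinear errors (Theorem 1). We then show that SVGD expands volume along the block (Theorem 2). Theorem 3 deduces the rate. Theorem 4 gives a matching lower bound, answering in this setting a question raised in [19].

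## 2 Notation and Assumptions

Let $P$ have a positive density $p$ and score $s=\nabla\log p$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal H$ or $\mathcal H^d$, $|\cdot|$ for the Euclidean norm, and $\mu(f)=\int f\,d\mu$. Complex points are written $z=x+\mathrm iy$, and $\Omega(\rho)=\{z\in\mathbb C^d:|y|<\rho\}$.

**Assumption 1 (Analytic, dissipative score).** For some $\rho_1>0$, the score extends holomorphically to $\Omega(\rho_1)$ with bounded Jacobian. Moreover, $s(x)\cdot x\le C-c|x|^2$ on $\mathbb R^d$ for some $c,C>0$.

**Assumption 2 (Analytic, heavy-tailed kernel).** There are $\rho\in(0,\rho_1)$, $\kappa>0$, and $a\in[0,1)$ such that:

1. Every $g\in\mathcal H$ extends holomorphically to $\Omega(\rho)$, with $|g(z)|\le\kappa(\rho-|y|)^{-\kappa}\|g\|$.
2. Every real $g\in L^2$ for which $\int|\hat g(\omega)|^2e^{2\rho|\omega|}(1+|\omega|)^\kappa d\omega$ is finite lies in $\mathcal H$, and $\|g\|^2$ is at most $\kappa$ times this integral.
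3. $\mathcal H^d$ contains a field $g_0(x)=-\tau(x)x$ with $\tau(x)\ge(1+|x|)^{-1-a}$.

Assumption 1 implies $p(x)\le Ce^{-c|x|^2}$ and does not require log-concavity. It covers Gaussians, finite Gaussian mixtures with a common covariance, and logistic regression posteriors with Gaussian priors. Assumption 2 holds for the inverse multiquadric (IMQ) kernel $(c_0^2+|x-x'|^2)^\beta$ of [7], for every $\beta\in(-1,0)$ and $0<c_0<2\rho_1$. Appendix A verifies these claims.

Constants $c,C$ depend only on $(P,k)$, and $n$ is always sufficiently large in terms of $(P,k)$. Set
$$\ell=\log n,\qquad R=\exp(\ell^{4/5}),\qquad r=\lceil\ell^{2d+1}\rceil,\qquad M=r^4,\qquad \Omega_j=\Omega(\rho-j/\ell).$$
We write $X=\tilde O(Y)$ if $|X|\le C\ell^CY$. By Cauchy's estimates, derivatives of fixed order of $g\in\mathcal H$ are $O(\|g\|)$ on $\mathbb R^d$ and $\tilde O(\|g\|)$ on $\Omega_1$. Holomorphic functions are real on $\mathbb R^d$ unless stated otherwise. We let $\chi$ be the convolution of the indicator of $\{|x|\le\ell\}$ with the standard Gaussian density.

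**Definition 1 (Stein operator and KSD).** Let $\mathcal Tg=s\cdot g+\nabla\cdot g$. For a finite signed measure $\mu$ with a first moment, define $v_\mu\in\mathcal H^d$ by $\langle g,v_\mu\rangle=\mu(\mathcal Tg)$. Then $v_P=0$ and $\mathrm{KSD}(\mu)=\|v_\mu\|$. The Stein kernel is $k_P(x,x')=\langle v_{\delta_x},v_{\delta_{x'}}\rangle$.

One SVGD step applies $\mathrm{id}+\epsilon v_\mu$ to each particle, where $\mu$ is the current empirical measure. We write $\Delta(\mathbf x)$ for the KSD of the empirical measure of $\mathbf x=(x_1,\dots,x_n)$.

**Definition 2 (Linearized operator).** For a vector field $w$ of at most exponential growth, define $Aw\in\mathcal H^d$ by $\langle g,Aw\rangle=-P(w\cdot\nabla\mathcal Tg)$. For $w\in\mathcal H^d$ this equals $P(\mathcal Tg\,\mathcal Tw)$, so $A$ is positive semidefinite and trace class on $\mathcal H^d$.

**Definition 3 (Relative Jacobian).** For a map $\Phi$ of $\mathbb R^d$, let $\mathcal J_\Phi=|\det\nabla\Phi|\,(p\circ\Phi)/p$. For a map of $\mathbb R^{nd}$, use $p^{\otimes n}$ in place of $p$.

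**Lemma 1 (Expansion implies rarity).** If a locally Lipschitz map $\Psi$ of $\mathbb R^{nd}$ is injective on a Borel set $E$ and $\log\mathcal J_\Psi\ge L$ almost everywhere on $E$, then $P^{\otimes n}(E)\le e^{-L}$.

*Proof.* By change of variables, $1\ge P^{\otimes n}(\Psi(E))=\int_E\mathcal J_\Psi\,dP^{\otimes n}$. ∎

## 3 A Stable Chebyshev Schedule

Our first result constructs a step size block adapted to a short list of eigenvalues. Let $\omega(\lambda,\lambda')=1$ if $\lambda'\le\lambda$, and $\omega(\lambda,\lambda')=\lambda/\lambda'$ otherwise.

**Theorem 1 (Stable Chebyshev schedule).** Let $0<h\le n$, and let $\Sigma\subset[0,\ell^3]$ contain $0$ and at most $r$ other points. There are positive step sizes $\epsilon_0,\dots,\epsilon_{m-1}$, with $m\le1+R\sqrt h$ and $\sum_t\epsilon_t\le h$, with the following properties. Put $Q_t(\lambda)=\prod_{j<t}(1-\epsilon_j\lambda)$ and $Q=Q_m$. For every $\lambda\in\Sigma$,
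$$\frac1{2M}\le|Q(\lambda)|\le1,\qquad \frac{1-Q(\lambda)^2}{h\lambda}+2M^2\big(1-Q(\lambda)^2\big)\ge\frac12,\tag{1}$$
where the quotient at $0$ is defined by continuity. Moreover,
$$\sum_{t<m}\epsilon_t\bar Q_t\Gamma_t\le Rh,\tag{2}$$
where
$$\bar Q_t=\max_{\lambda\in\Sigma}|Q_t(\lambda)|\ge1,\qquad \Gamma_t=\sum_{\lambda,\lambda'\in\Sigma}\big(\epsilon_t\lambda+\omega(\lambda,\lambda')\big)\frac{|Q_t(\lambda')|}{|Q_{t+1}(\lambda)|}\ge1.$$

The lower bound on $|Q|$ limits the loss of volume. Inequality (2) controls the errors passed between eigenspaces.

Chebyshev step sizes go back to Young [21]. Stable orderings were studied in [11, 1] and used for nonconvex optimization in [16]. Their equal treatment of all eigenvalues is the classical equalization property of the arcsine law, emphasized in [2]. Unlike those orderings, ours depends on $\Sigma$.

The proof, in Section 6, applies the next lemma recursively. Let $b$ be the smallest Fibonacci number exceeding $\exp(\ell^{1/4})$, and let $b'$ be its predecessor. Define
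$$\zeta(\phi)=2-2\cos\phi,\qquad \mathcal Z=\{\pi jb'/b:j\in\mathbb Z,\ |j|\le M^7\}+\pi\mathbb Z.$$
For $\vartheta\in(0,\pi)$, the equation $\cos b\theta=\cos\vartheta$ has one solution in each interval $(j\pi/b,(j+1)\pi/b)$, $0\le j<b$. These $b$ *children* of $\vartheta$ satisfy
$$\prod_\theta\big(\zeta(\theta)-\zeta(\phi)\big)=\zeta(\vartheta)-\zeta(b\phi)\qquad(\phi\in\mathbb C).\tag{3}$$
Given an ordering $\theta_1,\dots,\theta_b$ of the children, let $\mathrm{pre}_t(\phi)$ and $\mathrm{suf}_t(\phi)$ be the products of $|\zeta(\theta_i)-\zeta(\phi)|$ over $i<t$ and over $i>t$, respectively.

**Lemma 2 (Balanced ordering).** Let $F\subset[0,\pi-1/M]$ be $1/M$-separated and contain $0$. Suppose its nonzero points have distance at least $M^{-9}$ from $\mathcal Z$. The children of any $\vartheta$ can be ordered so that, with $W=\exp(C\log^2M)$, the following hold for all $\phi\in[0,\pi]$ and all $t$.

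1. Both $\mathrm{pre}_t(\phi)$ and $\mathrm{suf}_t(\phi)$ are at most $\exp(C\log^3b)$.
2. If $\operatorname{dist}(\phi,F)\le b^{-2}$, then $\mathrm{pre}_t(\phi)\le W$ and $\sum_i\mathrm{suf}_i(\phi)\le Wb^2$.
3. If $\operatorname{dist}(\phi,F\setminus\{0\})\le b^{-2}$, then $\sum_i\mathrm{suf}_i(0)\,\mathrm{suf}_i(\phi)\le Wb^2$.

## 4 Volume Expansion of SVGD

Fix one schedule from Theorem 1 for each pair $(h,\Sigma)$. Algorithm 2 chooses the pair from the current particles, using only evaluations of the score, the kernel, and the kernel's derivatives.

> **Algorithm 2: Step size selection for SVGD**
>
> Repeat the following *block* $n$ times.
>
> 1. Compute $\Delta=\Delta(\mathbf x)$. Stop if $\Delta\le R^4/n$.
> 2. Let $h$ be the largest element of $\{2^j:j\in\mathbb Z\}$ not exceeding $R/(n\Delta^2)$.
> 3. Round the $r$ largest eigenvalues of the matrix $\big(n^{-1}\sqrt{\chi(x_i)\chi(x_j)}\,k_P(x_i,x_j)\big)_{i,j}$ down to multiples of $1/n$. Call them $\hat\lambda_1\ge\dots\ge\hat\lambda_r$.
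> 4. Run Algorithm 1 with the schedule for $h$ and $\Sigma=\{0,\hat\lambda_1,\dots,\hat\lambda_r\}$.
>
> **Output:** the empirical measure $\mu^n_{\rm out}$ with the smallest KSD among all block endpoints.

The matrix has trace $O(\ell^2)$, and $h\le nR^{-7}$. Thus Theorem 1 applies, and each block has at most $\sqrt n$ rounds. We call $(h,\hat\lambda_1,\dots,\hat\lambda_r)$ the *label* of the starting configuration. Set
$$\Delta_*=R^{4/(1-a)}/n.$$

**Theorem 2 (Volume expansion of SVGD).** Suppose Assumptions 1 and 2 hold. Fix a label, let $\Psi$ be the map of $\mathbb R^{nd}$ defined by its steps, and let $E$ be the set of configurations with this label and $\Delta_*<\Delta(\mathbf x)\le n^2$. On $E$, the map $\Psi$ is injective, moves each particle by at most $1$, and satisfies
$$\log\mathcal J_\Psi(\mathbf x)\ge\frac R9-RM^2\log\frac{\Delta(\mathbf x)}{\Delta(\Psi(\mathbf x))}.$$

The proof, in Section 8, uses two lemmas. The first shows that a small KSD forces accurate integration of analytic functions.

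**Lemma 3 (KSD controls analytic functions).** Suppose Assumptions 1 and 2 hold, and let $\mu$ be the empirical measure of $n$ points.

1. All points lie in $\{|x|\le\ell+Cn\|v_\mu\|\}$.
2. Suppose they lie in $\{|x|\le D\}$, where $\ell\le D\le n^4$. Let $w\in\mathcal H^d$ with $\|w\|\le1$, and put $\sigma=\mu-(1+\mathcal Tw)P$. If $f$ is holomorphic on $\Omega_9$ with $|f(z)|\le1+|x|$, then
$$|\sigma(f)|+\mu\big((1+|x|)\mathbf 1_{|x|>2\ell}\big)=\tilde O\big(D^a(\|v_\mu-Aw\|+n^{-2})\big).$$

The second lemma linearizes the SVGD velocity. It places the quadratic error in the range of $A$, which is what permits long steps.

**Lemma 4 (Linearization of the velocity).** Suppose Assumptions 1 and 2 hold.

1. There is a linear map $q\mapsto\tilde q\in\mathcal H^d$ such that, if $q$ is holomorphic on $\Omega_9$ with $|q(z)|\le Ne^{|x|/\ell}$, then $\|\tilde q\|=\tilde O(N)$ and $\|Aq-A\tilde q\|\le Nn^{-2}$.
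2. Let $\mu,D,w$ be as in Lemma 3(2). Let $U$ be holomorphic on $\Omega_3$ with $|U|\le\gamma\le1/R$, and let $\mu'$ be the pushforward of $\mu$ by $\mathrm{id}+U$. Then $v_{\mu'}=v_\mu-AU+Aq+e$ for some $q,e\in\mathcal H^d$ with
$$\|q\|=\tilde O\big(\gamma(\gamma+\|w\|)\big),\qquad \|e\|=\tilde O\big(D^a\gamma(\|v_\mu-Aw\|+n^{-2})\big).$$

## 5 A Near-Optimal Convergence Rate for SVGD

Combining Theorem 2 with Lemma 1 gives our main result.

**Theorem 3 (Near-optimal KSD error of SVGD).** Suppose Assumptions 1 and 2 hold and $n\ge n_0(P,k)$. Algorithm 2 uses at most $n^{3/2}$ SVGD rounds, and
$$\mathrm{KSD}(\mu^n_{\rm out})\le\frac1n\exp\Big(\frac{4}{1-a}(\log n)^{4/5}\Big)\tag{4}$$
for every initial configuration outside a set $\mathcal B_n$ with $P^{\otimes n}(\mathcal B_n)\le e^{-nR/11}$.

*Proof.* Let $\mathcal B_n$ be the set where (4) fails. Configurations with $\max_i|x_i|>n$ have measure at most $Cne^{-cn^2}$.

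Start from any other point of $\mathcal B_n$. All $n$ blocks are executed, and every endpoint has KSD above $\Delta_*$. By Theorem 2 and induction, all endpoints have $\max_i|x_i|\le2n$, and hence KSD at most $Cn\le n^2$.

Partition these initial configurations by their sequence of labels. There are $e^{\tilde O(1)}$ possible labels per block, so there are $e^{\tilde O(n)}$ parts. On each part, the composition of the blocks is injective. Its log relative Jacobian is bounded below by a telescoping sum, which is at least
$$nR/9-RM^2\log(n^2/\Delta_*)\ge nR/10.$$
Lemma 1 gives $P^{\otimes n}(\mathcal B_n)\le Cne^{-cn^2}+e^{\tilde O(n)-nR/10}\le e^{-nR/11}$. ∎

The exceptional set is small enough to cover initializations far from $P$.

**Corollary 1 (Rate under random initialization).** Suppose Assumptions 1 and 2 hold.

1. If the initial configuration has law $\nu_n$ with $\mathrm{KL}(\nu_n\|P^{\otimes n})\le nH$ and $n\ge n_0$, then (4) holds with probability at least $1-11(H+1)/R$.
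2. If the initial particles are the first $n$ terms of an i.i.d. sequence with law $\nu$ and $H=\mathrm{KL}(\nu\|P)<\infty$, then almost surely (4) holds for all large $n$.

*Proof.* Data processing gives $\nu_n(\mathcal B_n)\log(1/P^{\otimes n}(\mathcal B_n))\le nH+\log2$, which proves the first claim. For the second, the strong law gives $\sum_{i\le n}\log\frac{d\nu}{dP}(x_i)\le n(H+1)$ for all large $n$. The intersection of this event with $\mathcal B_n$ has probability at most $e^{n(H+1)-nR/11}$. Apply Borel–Cantelli. ∎

No choice of step sizes, and no other equally weighted particle method, can improve the exponent. The following result is proved in Appendix B.

**Theorem 4 (Lower bound).** Under Assumptions 1 and 2, for large $n$ every $\mathbf x\in\mathbb R^{nd}$ satisfies
$$\Delta(\mathbf x)\ge\frac1n\exp\big(-C\sqrt{\log n}\,\log\log n\big).$$

To reach KSD $\varepsilon$, Corollary 1 needs $\varepsilon^{-1-o(1)}$ particles and $\varepsilon^{-3/2-o(1)}$ rounds. The guarantee of [17, Thm. 3] needs order $\varepsilon^{-2}$ particles and $\varepsilon^{-4}$ rounds. The number of kernel evaluations therefore falls from $\varepsilon^{-8}$ to $\varepsilon^{-7/2-o(1)}$. Our round count is also below the order $\varepsilon^{-2}$ guaranteed for infinitely many particles in [9, 17, 18].

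Without analyticity, Lemma 1 still improves the known round count. Appendix C proves the following.

**Proposition 1 (General targets and kernels).** Suppose only that $s$ is Lipschitz, $P(e^{|x|})<\infty$, and $k$ is $C^2$ with bounded derivatives of orders $0,1,2$. There are $c,C>0$ such that, for every $H\ge1$, SVGD with constant step size $c/H$ satisfies
$$\frac1n\sum_{t<n}\mathrm{KSD}(\mu^n_t)^2\le\frac{CH^2}{n}$$
outside a set of initial configurations of $P^{\otimes n}$-measure at most $e^{-nH}$. Here $\mu^n_t$ is the empirical measure after $t$ rounds.

As in Corollary 1(2), this bound holds almost surely for large $n$ under i.i.d. initialization from $\nu$ if $H\ge\mathrm{KL}(\nu\|P)+2$. It gives the rate $n^{-1/2}$ in $n$ rounds instead of $n^2$. It also avoids the diagonal condition [17, Assumption 2.4], without which the rate in [17] is $n^{-1/3}$.

## 6 Proof of Theorem 1: Stable Chebyshev schedule

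Let $J\ge0$ be the least integer with $m=b^J\ge2\sqrt{h\ell^3}$. Then $m\le1+R\sqrt h$ and $J=O(\ell^{3/4})$. For $\eta\in[h/m^2,2h/m^2]$, assign to each $\lambda\in\Sigma$ the *angle* $\phi\in[0,1]$ with $\zeta(\phi)=\eta\lambda$.

**Step 1: Choice of $\eta$.** We choose $\eta$ so that, for all angles $\phi,\phi'$ (including $0$) and all $0\le j\le J$, the number $\psi=b^j|\phi\pm\phi'|$ satisfies
$$\psi>1\ \Longrightarrow\ \operatorname{dist}(\psi,\tfrac\pi2\mathbb Z)\ge1/M\ \text{ and }\ \operatorname{dist}(\psi,\mathcal Z)\ge M^{-9}.\tag{5}$$
Since $d\phi/d\log\eta=\tan(\phi/2)$, we have $d\psi/d\log\eta\in[\psi/2,\psi]$. Thus $\psi$ varies by at most a factor of two. The forbidden set is $\pi$-periodic, with measure $O(1/M)$ per period. Each condition therefore excludes a set of values of $\log\eta$ of measure $O(1/M)$. There are $O(r^2(J+1))=o(M)$ conditions, so a suitable $\eta$ exists.

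**Step 2: The steps.** Form a tree with root $\pi/2$ at level $J$ by repeatedly taking children. Let $\xi_t$ be the values of $\zeta$ at the $m$ leaves, which lie at level $0$, and set $\epsilon_t=\eta/\xi_t$. By (3), in any order,
$$Q(\lambda)=\cos m\phi,\qquad \sum_t\epsilon_t=\eta m^2/2\le h.$$
If $m\phi\le1$, then $Q\ge\cos1$ and $(1-Q^2)/\lambda\ge\eta m^2\sin^21\ge h/2$. Otherwise (5) gives $|\cos m\phi|,|\sin m\phi|\ge1/(2M)$. This proves (1).

**Step 3: The order.** For $0\le j\le J+2$, split the sorted angles into *$j$-clusters* at the gaps exceeding $b^{-j}$. Choose a leader in each cluster, working downward from $j=J+2$. A cluster containing $0$ has leader $0$. Other leaders at level $J+2$ are arbitrary. Every remaining $j$-cluster inherits the leader of a $(j+1)$-cluster of largest cardinality within it.

As $j$ decreases, the leader of a given angle changes only when its cluster at least doubles or joins the cluster of $0$. This happens $O(\log r)$ times. Call $j<J$ *good* for $\phi$ if its leaders at levels $j$ and $j+3$ agree. All but $O(\log r)$ levels are good. At a good level, $\phi$ lies within $rb^{-j-3}\le b^{-j-2}$ of its leader.

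Let $F_j$ consist of $\arccos(\cos b^j\phi)$ over the leaders $\phi$ at level $j$. Distinct leaders are more than $b^{-j}$ apart, so (5) shows that $F_j$ satisfies the hypotheses of Lemma 2. Order each set of siblings at level $j$ by that lemma, and list the leaves depth first.

**Step 4: Stability.** Let $\mathrm{Pre}_t(\phi)$ and $\mathrm{Suf}_t(\phi)$ be the products of $|\xi_i-\zeta(\phi)|$ over leaves $i<t$ and $i>t$. By (3),
$$\mathrm{Pre}_t(\phi)=\prod_{j<J}\mathrm{pre}^j_t(b^j\phi),\qquad \mathrm{Suf}_t(\phi)=\prod_{j<J}\mathrm{suf}^j_t(b^j\phi).$$
The $j$th factors refer to the position of the level-$j$ ancestor of $t$ among its siblings. They are even, $2\pi$-periodic functions. A sum over leaves of a product of such factors is at most the product of the largest sibling sums.

Let $R_0$ denote any quantity of size $\exp(O(\ell^{3/4}\log^2\ell))$. Such a quantity absorbs $W^{2J}$, fixed powers of $b$ and $M$, and the loss $\exp(O(\log r\log^3b))$ from levels that are not good. Lemma 2 gives $\mathrm{Pre}_t(\phi)\le R_0$ for every angle.

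Fix $\lambda,\lambda',\lambda''\in\Sigma$, with angles $\phi,\phi',\phi''$. We have $|Q_t(\lambda)|=\mathrm{Pre}_t(\phi)/\mathrm{Pre}_t(0)$, and the product over all leaves is $2|Q(\lambda)|$. Hence
$$\epsilon_t|Q_t(\lambda'')|\big(\epsilon_t\lambda+\omega(\lambda,\lambda')\big)\frac{|Q_t(\lambda')|}{|Q_{t+1}(\lambda)|}
=\frac{\eta\,\mathrm{Pre}_t(\phi'')}{4|Q(\lambda)|}\big(\zeta(\phi)+\xi_t\omega(\lambda,\lambda')\big)\mathrm{Pre}_t(\phi')\mathrm{Suf}_t(0)\mathrm{Suf}_t(\phi).\tag{6}$$

Let $i(\phi)$ be the largest integer $i\le J$ with $b^i\phi\le1$. Apart from factors absorbed in $R_0$, a sibling sum of $\mathrm{suf}^j(0)\,\mathrm{suf}^j(b^j\phi)$ is always at most $b^4$. For $j\ge i(\phi)$ it is at most $b^2$. Indeed, at a good level $j\ge i(\phi)$ the leader is nonzero, because $b^j\phi>1/b$, so Lemma 2(3) applies. At the other levels, use part 1 for $b^j\phi$ and part 2 for $0$. Since $\zeta(\phi)\le b^{-2i(\phi)}$,
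$$\zeta(\phi)\sum_t\mathrm{Suf}_t(0)\mathrm{Suf}_t(\phi)\le R_0m^2.\tag{7}$$

For the other term of (6), put $i_0=\min(i(\phi),i(\phi'))$. Choose $0\le\psi\le\phi'$ with $\zeta(\mathrm i\psi)=-\zeta(\phi')$. Taking the product over the leaves below the level-$i_0$ ancestor of $t$, identity (3) gives
$$\xi_t\prod_{j<i_0}\mathrm{pre}^j_t(b^j\phi')\,\mathrm{suf}^j_t(0)\le\prod_i\big(\xi_i+\zeta(\phi')\big)\le2+2\cosh(b^{i_0}\psi)\le6.$$
At levels $j<i_0$ only $\mathrm{suf}^j(b^j\phi)$ remains, and its sibling sum contributes $b^2$. Therefore
$$\sum_t\xi_t\mathrm{Pre}_t(\phi')\mathrm{Suf}_t(0)\mathrm{Suf}_t(\phi)\le R_0m^2b^{2(i(\phi)-i_0)}.\tag{8}$$
If $i(\phi)>i_0$, then $\phi'>b^{-i_0-1}$, so $\omega(\lambda,\lambda')\le Cb^{2-2(i(\phi)-i_0)}$.

By (1), (7), and (8), the sum of (6) over $t$ is at most $R_0\eta m^2$. Summing over the at most $(r+1)^3$ triples proves (2), since $R_0=o(R)$. ∎

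## 7 Proof of Lemma 2: Balanced ordering

For $\theta,\phi\in[0,\pi]$, put $L_\phi(\theta)=\log|\zeta(\theta)-\zeta(\phi+\mathrm i/b)|$. Factor the difference into two sines and use $|\sin(x+\mathrm iy)|^2=\sin^2x+\sinh^2y$. This gives
$$|\zeta(\theta)-\zeta(\phi)|\le e^{L_\phi(\theta)}\asymp\big(|\theta-\phi|+b^{-1}\big)\big(\operatorname{dist}(\theta+\phi,2\pi\mathbb Z)+b^{-1}\big).\tag{9}$$
The second factor is at least the first. Both partial derivatives of $L$ are $O((|\theta-\phi|+b^{-1})^{-1})$, so $L_\phi$ has total variation $O(\log b)$. Its mean on $[0,\pi]$ is $1/b$ by Jensen's formula.

For any ordering, put $y_\phi(t)=\sum_{i\le t}L_\phi(\theta_i)$. By (3), $y_\phi(b)=\log|\zeta(\vartheta)-\zeta(b\phi+\mathrm i)|=O(1)$. Thus, for $|\phi'-\phi|\le b^{-2}$,
$$\mathrm{pre}_t(\phi')\le Ce^{y_\phi(t-1)},\qquad \mathrm{suf}_t(\phi')\le Ce^{-y_\phi(t)}.\tag{10}$$
We start with an evenly spread ordering and then correct $y_\phi$ for $\phi\in F$.

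**Step 1: The initial order.** Let $\theta_t$ be the child in the interval with index $(t-1)b'\bmod b$. Modulo $\pi$, it is within $O(1/b)$ of $\pi(t-1)\alpha$, where $\alpha=(\sqrt5-1)/2$. We use two classical facts [10, Ch. 2].

- Any $N$ consecutive multiples of $\alpha$ modulo one are $c/N$-separated. Their *discrepancy*, the largest error in the count of an interval relative to its proportional share, is $O(\log(N+1))$.
- The sum of a function over $N$ points differs from $N$ times its mean by at most its total variation times their discrepancy (Koksma's inequality).

Consequently $|y_\phi(t)|\le C\log^2b$. For an interval $I$ of at most $M^7$ indices, we also have
$$-C\log^2M-\max_{i\in I}(-L_\phi(\theta_i))_+\le\sum_{i\in I}L_\phi(\theta_i)\le C\log^2M.\tag{11}$$
To see this, replace $L_\phi$ by zero on $\{|\theta-\phi|<M^{-8}\}$. By separation, this changes at most one term, and that term is negative. The new function has variation $O(\log M)$ and mean $O(M^{-7})$, so Koksma's inequality gives (11).

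**Step 2: The required correction.** For $\phi\in F$, define the $M^{-6}$-Lipschitz function
$$G_\phi(t)=\max_{0\le t'\le b}\big(y_\phi(t')-M^{-6}|t-t'|\big).$$
It is $O(\log^2b)$, and the maximum is attained with $|t-t'|\le M^7$. By (11), with an empty maximum read as zero,
$$0\le G_\phi(t)-y_\phi(t)\le C\log^2M+\max_{t-M^7<i\le t}(-L_\phi(\theta_i))_+.\tag{12}$$
The last $M^7$ children lie within $\pi/b$ of $\mathcal Z$ and at least $cM^{-7}$ from zero. They are therefore at least $M^{-9}/2$ from $F$. Hence $G_\phi(0)$ and $G_\phi(b)$ are $O(\log^2M)$. Subtract an affine function from $G_\phi$ to obtain $\bar G_\phi$, vanishing at both endpoints. Its slope is $O(M^{-6})$, and $\bar G_\phi-G_\phi=O(\log^2M)$.

**Step 3: Correction by swaps.** For $\phi\in F$, define the windows
$$I_\phi^-=\phi+M^{-3}[1,1+1/M],\qquad I_\phi^+=\phi+M^{-3}[2,2+1/M].$$
All these windows are disjoint. Replacing a point of $I^+_\phi$ by a point of $I^-_\phi$ lowers $L_\phi$ by $c_\phi+O(1/M)$, where $c_\phi=\log4$ if $\phi=0$ and $c_\phi=\log2$ otherwise. It changes $L_{\phi'}$ by $O(M^{-2})$ for every other $\phi'\in F$.

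Split the indices into consecutive groups of length between $M^5$ and $2M^5$. By the discrepancy bound, each group contains a child in each window. At group boundaries, $N_\phi=\lfloor\bar G_\phi/c_\phi\rfloor$ is an integer walk from $0$ to $0$ with increments in $\{-1,0,1\}$. In each group where it rises, mark one child in $I_\phi^+$. In each group where it falls, mark one in $I_\phi^-$. Pair each move away from zero with the first later move that undoes it, and swap the two marked children. Do this for every $\phi\in F$.

At any index $t$, the number of swaps for $\phi$ that straddle $t$ is $|\bar G_\phi(t)|/c_\phi+O(1)=O(\log^2b)$, and they all have the same orientation. Since $|F|=O(M)$ and $\log^2b=o(M)$, the partial sums $y^*$ of the new order satisfy
$$y^*_\phi(t)=y_\phi(t)-\bar G_\phi(t)+O(1)=y_\phi(t)-G_\phi(t)+O(\log^2M)\qquad(\phi\in F).\tag{13}$$

**Step 4: The three bounds.** The count of an interval is affected by the swaps for at most two points of $F$. Every prefix of the new order therefore has discrepancy $O(\log^2b)$. Koksma's inequality and (10) prove part 1. Equations (10), (12), and (13) prove the prefix bound in part 2.

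Continue to write $\theta_i$ for the initial order, and allow the constant in $W$ to increase. Equations (9), (12), and (13) give
$$e^{-y^*_0(t)}\le W\max_i(\theta_i+b^{-1})^{-2},\qquad e^{-y^*_\phi(t)}\le W\max_{i'}(|\theta_{i'}-\phi|+b^{-1})^{-1}\quad(\phi\in F\setminus\{0\}),$$
where both maxima range over $(t-M^7,t]$. Since $\sum_i(\theta_i+b^{-1})^{-2}=O(b^2)$, summing over $t$ completes part 2.

For two such indices, $\theta_{i'}-\theta_i$ is within $\pi/b$ of $\mathcal Z$. Hence $\theta_i+|\theta_{i'}-\phi|\ge M^{-9}/2$, and
$$(\theta_i+b^{-1})^{-2}(|\theta_{i'}-\phi|+b^{-1})^{-1}\le CM^{18}\big((\theta_i+b^{-1})^{-2}+b\big).$$
Summing over $t$ proves part 3. ∎

## 8 Proof of Theorem 2: Volume expansion of SVGD

We will use the following consequence of Cauchy's estimates and the contraction principle. If $U$ is holomorphic on $\Omega_j$ with $|U|\le\gamma\le1/R$, then $\Phi=\mathrm{id}+U$ is a diffeomorphism of $\mathbb R^d$. Its inverse is holomorphic on $\Omega_{j+1}$ and moves points by at most $\gamma$. On $\Omega_{j+1}$,
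$$\log\mathcal J_\Phi=\mathcal TU+\tilde O(\gamma^2)=\tilde O\big(\gamma(1+|x|)\big).\tag{14}$$

Fix $\mathbf x\in E$. Put $\Delta=\Delta(\mathbf x)$ and $K=(n\Delta)^a$. The definitions of $h$ and $\Delta_*$ give
$$R/2\le nh\Delta^2\le R,\qquad Kh\Delta\le R^{-3}.\tag{15}$$
Let $\mu_t$ be the empirical measure before step $t$ of the block, and write $v_t=v_{\mu_t}$ and $u_t=\epsilon_tv_t$. As long as no particle has moved by more than $1$, Lemmas 3 and 4 apply with $D=Cn\Delta$, so that $D^a=O(K)$.

**Step 1: Reduction to finite rank.** Take a $\rho/4$-net of $\{|x|\le2\ell\}$ with $O(\ell^d)$ points. The fields in $\mathcal H^d$ that vanish to order $\lceil C\ell\rceil$ on this net form a closed subspace of codimension at most $r$. Let $\Pi$ project onto its orthogonal complement. By the Schwarz lemma on complex balls of radius $0.9\rho$, for $C$ large,
$$|g(x)|+|\nabla g(x)|\le n^{-10}\|g\|\qquad(\Pi g=0,\ |x|\le2\ell).\tag{16}$$
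The min–max principle now shows that the $(r+1)$st eigenvalue of $A$ is at most $1/n$.

The matrix in Algorithm 2 has the same nonzero eigenvalues as the form $(g,w)\mapsto\mu_0(\chi\,\mathcal Tg\,\mathcal Tw)$. By Lemma 3 and the Gaussian tail of $P$, this form is within $\tilde O(K\Delta)$ of $A$ in operator norm. Fix orthonormal leading eigenvectors $f_1,\dots,f_r$ of $A$, and set $\hat A=\sum_i\hat\lambda_if_i\otimes f_i$. This operator depends only on the label and has spectrum $\Sigma$. Weyl's inequality gives
$$\|A-\hat A\|=\tilde O(K\Delta).\tag{17}$$
Write $\Pi_\lambda$ for the spectral projections of $\hat A$.

**Step 2: Stability.** Define $z_t$ by $v_t=Q_t(\hat A)z_t$. We prove by induction that
$$\|z_t-v_0\|=\tilde O(R^{-2}\Delta).\tag{18}$$
Suppose $\|z_j\|\le2\Delta$ for $j\le t$. Then $\|u_j\|\le2\Delta\epsilon_j\bar Q_j$. By (2) and (15),
$$\sum_{j\le t}\|u_j\|\le2Rh\Delta\le2R^{-2}/K.\tag{19}$$
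In particular, the particles have moved by less than $1$.

Fix $\lambda\in\Sigma$ and set
$$w=\sum_{\lambda'>\max(\lambda,1/h)}\Pi_{\lambda'}v_t/\lambda'.$$
The identity $Q_t(\lambda')=1-\lambda'\sum_{j<t}\epsilon_jQ_j(\lambda')$ and (2) give $\|w\|\le4Rh\Delta\le1/K$. Also $|Q_t(\lambda')|\le1$ when $\lambda'\le1/h$. Since $Q_t(0)=\omega(\lambda,0)=1$, it follows that
$$\lambda\|u_t\|+\lambda\|w\|+\|v_t-\hat Aw\|+\Delta\le C\Delta\sum_{\lambda'}\big(\epsilon_t\lambda+\omega(\lambda,\lambda')\big)|Q_t(\lambda')|.$$
By Lemma 4(2) and (17), the norm of $\Pi_\lambda\big(v_{t+1}-(I-\epsilon_t\hat A)v_t\big)$ is at most $\tilde O(K\|u_t\|)$ times the left side. Divide by $|Q_{t+1}(\lambda)|$ and sum over $\lambda$ to obtain
$$\|z_{t+1}-z_t\|=\tilde O(\alpha_t\Delta),\qquad\text{where }\alpha_t=K\Delta\epsilon_t\bar Q_t\Gamma_t.$$
The constants do not depend on $t$, and $\sum_t\alpha_t\le R^{-2}$ by (2) and (15). This closes the induction and proves the displacement claim.

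The terms of $\Gamma_t$ with $\lambda'=\lambda$ also give
$$\|(I-\epsilon_t\hat A)^{-1}\|\le\Gamma_t,\qquad \|\epsilon_t\hat A(I-\epsilon_t\hat A)^{-1}\|\le\Gamma_t.\tag{20}$$

**Step 3: Injectivity.** Consider a second trajectory from $E$, marked by primes. Its initial KSD is within a factor $\sqrt2$ of $\Delta$. Suppose the two trajectories agree after step $t$. Before that step, they are related by
$$\mathrm{id}+U=(\mathrm{id}+u_t')^{-1}\circ(\mathrm{id}+u_t).$$
Put $g=v_t'-v_t$. Since $U=u_t-u_t'\circ(\mathrm{id}+U)$, we have on $\Omega_3$
$$U=-\epsilon_tg+\tilde O(\|u_t'\|\epsilon_t\|g\|).$$
Both parts of Lemma 4, with $w=0$, and (17) yield $(I-\epsilon_t\hat A)g=\epsilon_t\hat Aq+e$, where
$$\|q\|+\|e\|=\tilde O(K\Delta\epsilon_t\bar Q_t\|g\|).$$
By (20), $\|g\|=\tilde O(\alpha_t)\|g\|$, so $g=0$. Then $U=0$, and the trajectories agree before step $t$. Backward induction proves injectivity.

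**Step 4: The determinant.** The derivative of step $t$ on $\mathbb R^{nd}$ is the block diagonal matrix with blocks $I+\nabla u_t(x_i)$, plus a term that factors through $\mathcal H^d$. By Sylvester's identity, its determinant is
$$\det(I-\epsilon_tB_t)\prod_i\det\big(I+\nabla u_t(x_i)\big),$$
where the $x_i$ are the current particles and the finite-rank operator $B_t$ is defined by
$$\langle g,B_tw\rangle=-\mu_t\big(\nabla\mathcal Tg\cdot(I+\nabla u_t)^{-1}w\big).$$
Replace $\mu_t$ by $P$ using Lemma 3, and apply Lemma 4(1) to $(I+\nabla u_t)^{-1}w-w$. Together with (17), this gives
$$B_t=\hat A(I+S_t)+E_t,\qquad \|S_t\|=\tilde O(\|u_t\|),\qquad \|E_t\|=\tilde O(K\Delta\bar Q_t).$$

The last bound also holds in trace norm. Indeed, $B_t(I-\Pi)$ is an average of operators of rank at most $d$, one per particle. By (16) and Lemma 3, its trace norm is at most
$$n^{-1}+C\mu_t\big((1+|x|)\mathbf 1_{|x|>2\ell}\big)=\tilde O(K\Delta\bar Q_t).$$
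The difference $E_t-B_t(I-\Pi)=B_t\Pi-\hat A(I+S_t)$ has rank at most $2r$, so its trace norm obeys a bound of the same form.

By (20), we can write $I-\epsilon_tB_t=(I-\epsilon_t\hat A)(I-Z_t)$, where $Z_t$ has trace norm $\tilde O(\alpha_t)$. Hence (1) gives
$$\prod_t|\det(I-\epsilon_tB_t)|\ge\tfrac12|\det Q(\hat A)|\ge\tfrac12(2M)^{-r}.$$
Let $\Phi=(\mathrm{id}+u_{m-1})\circ\dots\circ(\mathrm{id}+u_0)$ and $\varphi=\log\mathcal J_\Phi$. We have shown that
$$\log\mathcal J_\Psi(\mathbf x)\ge n\mu_0(\varphi)-\tilde O(1).\tag{21}$$

**Step 5: The gain in volume.** Put $\bar u=\sum_tu_t$ and $\gamma=2Rh\Delta$. By (19), $\Phi=\mathrm{id}+\bar u+\tilde O(\gamma^2)$ on $\Omega_3$. By (14), both $\varphi$ and $\varphi\circ\Phi^{-1}$ equal $\mathcal T\bar u+\tilde O(\gamma^2(1+|x|))$ on $\Omega_5$. Apply Lemma 3 to the two remainders, with $\mu_0$ and $\mu_m$ respectively. Since $\|v_m\|\le2\Delta$,
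$$\mu_0(\varphi)-P(\varphi)=\langle\bar u,v_0\rangle+\tilde O(K\gamma^2\Delta),$$
$$\mu_0(\varphi)-P(\varphi e^\varphi)=\langle\bar u,v_m\rangle+\tilde O(K\gamma^2\Delta).$$
Subtracting gives $P(\varphi(e^\varphi-1))=O(\gamma\Delta)$.

We have $P(e^\varphi)=1$, and every real $t$ satisfies
$$|t(1+e^t)-2(e^t-1)|\le|t|\cdot t(e^t-1).$$
Also $|\varphi|=\tilde O(\gamma)$ on $\{|x|\le\ell\}$, while the complement contributes at most $\gamma^3n^{-2}$ to $P(\varphi^2|e^\varphi-1|)$. Thus $P(\varphi(1+e^\varphi))=\tilde O(\gamma^2\Delta)$. Adding the two identities now gives
$$2\mu_0(\varphi)=\langle\bar u,v_0+v_m\rangle+\tilde O(h\Delta^2/R).$$

By (2) and (18), with errors measured in $\mathcal H^d$,
$$\bar u=\sum_\lambda\frac{1-Q(\lambda)}\lambda\Pi_\lambda v_0+\tilde O(h\Delta/R),\qquad v_m=Q(\hat A)v_0+\tilde O(\Delta/R^2).$$
The weights $\beta_\lambda=\|\Pi_\lambda v_0\|^2/\Delta^2$ sum to one. Using (15) and $-\log t\ge1-t$, we obtain
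$$n\mu_0(\varphi)\ge\frac R4\sum_\lambda\beta_\lambda\frac{1-Q(\lambda)^2}{h\lambda}-\tilde O(1),\qquad
\log\frac{\Delta}{\|v_m\|}\ge\frac12\sum_\lambda\beta_\lambda\big(1-Q(\lambda)^2\big)-\tilde O(R^{-2}).$$
By (1) and (21),
$$\log\mathcal J_\Psi(\mathbf x)+RM^2\log(\Delta/\|v_m\|)\ge R/8-\tilde O(1)\ge R/9.\qquad∎$$

## 9 Proof of Lemma 3: KSD controls analytic functions

For part 1, suppose $|x_1|\ge\ell$, and take $g(x)=-e^{-|x-x_1|^2}x_1/|x_1|$. Assumption 2(2) gives $\|g\|\le C$. Dissipativity and the Lipschitz property of $s$ give
$$\mathcal Tg(x)\ge\big(c|x_1|-C|x-x_1|\big)e^{-|x-x_1|^2}\ge-n^{-2}.$$
Thus $C\|v_\mu\|\ge c|x_1|/n-n^{-2}$, as required. Part 2 takes three steps.

**Step 1: Frequency truncation.** For $F$ holomorphic and square integrable on $\Omega_9$, let $F^\flat$ be its Fourier truncation to $|\omega|\le C_0\ell$. For a sufficiently large constant $C_0$, if $\|F\|_{L^2(\Omega_9)}\le1$, then
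$$\|F^\flat\|+\|F^\flat\|_{L^2(\Omega_0)}=\tilde O(1),\qquad \|F-F^\flat\|_{C^1(\mathbb R^d)}\le n^{-20}.\tag{22}$$
Indeed, Plancherel's identity on horizontal slices gives
$$\|F\|^2_{L^2(\Omega_9)}=\int|\hat F(\omega)|^2\int_{|y|<\rho-9/\ell}e^{-2y\cdot\omega}\,dy\,d\omega\ge c\ell^{-d}\int|\hat F(\omega)|^2e^{2(\rho-10/\ell)|\omega|}d\omega.$$
On the retained frequencies $e^{20|\omega|/\ell}$ is bounded, which gives the first claim. Cauchy–Schwarz on the other frequencies gives the second.

The cutoff $\chi$ is entire, and on $\Omega_0$ it satisfies $|\chi(z)|\le C\chi(x)\le Ce^{-(|x|-\ell)_+^2/4}$. On $\mathbb R^d$, the function $1-\chi$ is at most $Ce^{-c\ell^2}$ for $|x|\le\ell/2$ and at least $1/2$ for $|x|\ge2\ell$.

**Step 2: An analytic Stein equation.** Let $X$ be the complex Hilbert space of square-integrable holomorphic functions on $\Omega_0$. We claim that every $F\in X$ with $P(F)=0$ equals $\mathcal Tg$ for some $g\in X^d$ with $\|g\|_X\le C\|F\|_X$.

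We seek $g=s\psi-\nabla\psi$. Then $\mathcal Tg=\mathcal L\psi$, where $\mathcal L$ is the Witten Laplacian
$$\mathcal L\psi=-\nabla\cdot\nabla\psi+V\psi,\qquad V=\textstyle\sum_js_j^2+\nabla\cdot s.$$
Assumption 1 gives $\operatorname{Re}V\ge c|x|^2-C$ and $|V|\le C(1+|x|^2)$ on $\Omega_0$.

Let $Y=\{\psi\in X:\nabla\psi,\,z\psi\in X^d\}$, with its natural norm. The embedding $Y\subset X$ is compact, by Rellich's theorem on bounded cylinders and the weight $|z|$. The form
$$\int_{\Omega_0}\big(\nabla\psi\cdot\overline{\nabla\phi}+V\psi\bar\phi\big)$$
is bounded on $Y$ and becomes coercive after adding $C\langle\psi,\phi\rangle_X$. By Lax–Milgram, it defines a Fredholm operator $Y\to Y^*$ of index zero.

A weak solution with right side $F\in X$ satisfies $\mathcal L\psi=F$ pointwise. To see this, test against $\phi$ with $\hat\phi\in C_c^\infty$. The Fourier transform of $\mathcal L\psi-F$, multiplied by the smooth positive function $\int_{|y|<\rho}e^{-2y\cdot\omega}dy$, then vanishes as a distribution.

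If $\mathcal L\psi=0$, integration against $\bar\psi$ on $\mathbb R^d$ gives $\int|s\psi-\nabla\psi|^2=0$, so $\psi$ is a multiple of $p$. The kernel therefore has dimension at most one, and the solvable right sides have codimension at most one in $X$. They all satisfy $P(F)=0$, so they form exactly that hyperplane. The open mapping theorem gives the norm bound. For real $F$, averaging $g(z)$ with $\overline{g(\bar z)}$ makes $g$ real on $\mathbb R^d$.

**Step 3: Bulk and tail.** Put $\varepsilon=\|v_\mu-Aw\|+n^{-2}$. We have $v_\sigma=v_\mu-Aw$, $\sigma(1)=0$, and $|\sigma|(1+|x|)\le Cn^4$. After subtracting a bounded constant, we may assume $P(f)=0$.

Set $F=(\chi f)^\flat-c_f\chi$, choosing $c_f=O(n^{-19})$ so that $P(F)=0$. By (22) and Step 2, $F=\mathcal Tg$ with $\|g\|_X=\tilde O(1)$. Applying (22) to $g$ gives
$$\sigma(\chi f)=\langle g^\flat,v_\sigma\rangle+O(n^{-2})=\tilde O(\varepsilon).$$
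The Gaussian tail of $P$ then yields
$$\sigma(f)=\mu\big((1-\chi)f\big)+\tilde O(\varepsilon).\tag{23}$$

Apply (23) to $f=\mathcal Tg_0$, which is $\tilde O(1+|x|)$ on $\Omega_9$. Its left side is $O(\varepsilon)$, and $\mathcal Tg_0\ge c(1+|x|)^{1-a}$ outside a fixed ball. Hence
$$\mu\big((1-\chi)(1+|x|)^{1-a}\big)=\tilde O(\varepsilon),\qquad\text{so}\qquad\mu\big((1-\chi)(1+|x|)\big)=\tilde O(D^a\varepsilon).$$
This proves the tail bound. Substituting it into (23) proves the bound for general $f$. ∎

## 10 Proof of Lemma 4: Linearization of the velocity

For part 1, take $\tilde q=(\chi q)^\flat$. The claims follow from (22), the Gaussian tail of $P$, and the bound $|\nabla\mathcal Tg(x)|\le C(1+|x|)\|g\|$.

For part 2, put $\Phi_t=\mathrm{id}+tU$ and $\Phi=\Phi_1$. Define
$$\bar U=\int_0^1\frac{U}{\mathcal J_{\Phi_t}}\circ\Phi_t^{-1}\,dt,\qquad \bar w=\frac{(\nabla\Phi)w}{\mathcal J_\Phi}\circ\Phi^{-1}.$$
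Let $f=\mathcal Tg$ with $\|g\|\le1$. Differentiating $P(f\circ\Phi_t)$ in $t$ and changing variables gives
$$P(f\circ\Phi)=P(\nabla f\cdot\bar U)=-\langle g,A\bar U\rangle.$$
Integrating by parts and changing variables gives
$$P\big((f\circ\Phi)\,\mathcal Tw\big)=-P(\nabla f\cdot\bar w)=\langle g,A\bar w\rangle.$$
Since $\mu=(1+\mathcal Tw)P+\sigma$ and $v_\sigma=v_\mu-Aw$, we obtain
$$\langle g,v_{\mu'}\rangle=\langle g,v_\mu-AU+Aq_0\rangle+\sigma(f\circ\Phi-f),\qquad q_0=(\bar w-w)-(\bar U-U).$$
By (14) and Cauchy's estimates, on $\Omega_9$,
$$|q_0|=\tilde O\big(\gamma(\gamma+\|w\|)\big)e^{|x|/\ell},\qquad |f\circ\Phi-f|=\tilde O\big(\gamma(1+|x|)\big).$$
Apply part 1 to $q_0$ and Lemma 3(2) to $f\circ\Phi-f$. ∎

## 11 Conclusions and Limitations

For analytic dissipative targets and IMQ kernels, a choice of step sizes alone lets SVGD attain the optimal KSD rate $n^{-1+o(1)}$ within $n^{3/2}$ rounds. The assumptions are stronger than those of [19] and exclude the Gaussian kernel. For merely Lipschitz scores and general kernels we obtain only Proposition 1.

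As in [19], the guarantee concerns the best iterate. Unlike [19], it describes the admissible initial configurations by the measure of an exceptional set, not by a Wasserstein condition. Some exceptions are unavoidable, since coincident particles never separate. The dimension is fixed, the threshold $n_0$ from our proof is very large, and each block requires an eigenvalue computation, so we make no claim of practical speedup. We leave open whether constant step sizes achieve the same exponent and whether the factor $n^{o(1)}$ can be made polylogarithmic.

## A Kernel and Target Assumptions

The IMQ kernel is a mixture of Gaussian kernels:
$$(c_0^2+|x|^2)^\beta=\int_0^\infty e^{-t|x|^2}w(t)\,dt,\qquad w(t)=\frac{t^{-\beta-1}e^{-c_0^2t}}{\Gamma(-\beta)}.$$
Its spectral density is $S=\int N_t\,w(t)\,dt$, where $N_t$ is the density of $N(0,2tI)$. Its RKHS consists of the real functions $g(x)=\int e^{\mathrm i\omega\cdot x}G(\omega)\,d\omega$ with $\|g\|^2=\int|G|^2/S<\infty$. Set $\rho=c_0/2$.

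Cauchy–Schwarz gives $|g(x+\mathrm iy)|^2\le\|g\|^2(c_0^2-4|y|^2)^\beta$, which is Assumption 2(1). Restricting the mixture to $t-|\omega|/(2c_0)\in[1,2]$ gives $S(\omega)\ge c(1+|\omega|)^{-C}e^{-c_0|\omega|}$, which is Assumption 2(2).

The existence of a coercive field in this RKHS is due to Gorham and Mackey [7]. For a direct check, take $a\in(-\beta,1)$ and
$$\tau(x)=\int_0^1t^{(a-1)/2}e^{-t|x|^2}dt\ge c(1+|x|)^{-1-a}.$$
The function $x_je^{-t|x|^2}$ has $G=-\mathrm i\omega_jN_t/(2t)$. Cauchy–Schwarz in $t$ therefore gives
$$\|x_j\tau\|^2\le\int_0^1\frac{t^{a-2}}{2w(t)}\,dt\le C\int_0^1t^{a+\beta-1}dt<\infty.$$
Rescaling $\tau$ proves Assumption 2(3).

Each target listed in Section 2 has score $-Hz+f(z)$, with $H$ positive definite and $f$ bounded and holomorphic on a tube. Assumption 1 then holds on every smaller tube.

- For a Gaussian, $f$ is constant, so every IMQ scale is allowed.
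- For a mixture with common covariance, $f(z)=\sum_iw_i\theta_ie^{\theta_i\cdot z}/\sum_iw_ie^{\theta_i\cdot z}$ with $w_i>0$. This is bounded where $\max_i|\theta_i\cdot y|\le1$.
- For logistic regression, $f$ is a constant plus a finite sum of terms $\theta_i/(1+e^{\theta_i\cdot z})$, which are bounded on the same region.

## B Proof of Theorem 4: Lower bound

We may assume $\Delta=\Delta(\mathbf x)\le1/n$. Let $\mu$ be the empirical measure, and write $z^{(1)}$ for the first coordinate of $z$. The functions
$$f_t(z)=\exp\big(-e^{-(z^{(1)}-t)/\rho}\big)$$
are bounded by one on $\Omega_0$. Lemma 3, with $D=\ell+C$, gives $|(\mu-P)(f_t)|=\tilde O(\Delta+n^{-2})$ uniformly in $t$.

Put $L=2\rho\log\ell$. Then $f_t\ge1/e$ where $x^{(1)}\ge t$, and $f_t\le e^{-\ell^2}$ where $x^{(1)}\le t-L$. Choose $t$ with $P(x^{(1)}>t-L)=1/(10n)$. If some particle has first coordinate at least $t$, then
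$$(\mu-P)(f_t)\ge\frac1{en}-\frac1{10n}-e^{-\ell^2}\ge\frac1{5n}.$$
Otherwise,
$$(P-\mu)(f_{t+L})\ge e^{-1}P(x^{(1)}>t+L)-e^{-\ell^2}.$$
The set $\{x^{(1)}>t-L,\ |x|\le C\sqrt\ell\}$ has probability at least $1/(20n)$. Translating it by $2L$ in the first coordinate changes $\log p$ by $O(L\sqrt\ell)$. Hence $P(x^{(1)}>t+L)\ge n^{-1}e^{-CL\sqrt\ell}$. Either case gives the stated bound. ∎

## C Proof of Proposition 1: General targets and kernels

Put $m_*=C_1H$ for a large constant $C_1$, and let $\mathcal C$ be the convex set $\{\mathbf x:n^{-1}\sum_i(1+|x_i|)\le m_*\}$. One SVGD step is $\mathrm{id}+\epsilon F$, where $F_i(\mathbf x)=v_\mu(x_i)$. Almost everywhere,
$$\nabla F=\operatorname{diag}\big(\nabla v_\mu(x_i)\big)+(B_{ij}),\qquad |\nabla v_\mu|\le C\Delta,\qquad |B_{ij}|\le C(1+|x_j|)/n.$$
On $\mathcal C$ we have $\Delta\le Cm_*$, so $F$ is $Cm_*$-Lipschitz for the norm $\max_i|x_i|$. Take $\epsilon=c/m_*$ with $c$ small. The step is then bi-Lipschitz on $\mathcal C$, and $\epsilon\nabla F$ has spectral radius at most $1/2$.

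Conjugate $\nabla F$ by $\operatorname{diag}(\sqrt{1+|x_i|})$ and bound the Frobenius norm. By Schur's inequality, its eigenvalues $z$ satisfy $\sum|z|^2\le C(n\Delta^2+m_*^2)$. As in the entropy identity of [3],
$$\operatorname{tr}\nabla F+\sum_is(x_i)\cdot F_i=n\Delta^2+\sum_i\operatorname{tr}B_{ii}\ge n\Delta^2-Cm_*.$$
Use $\log|1+z|\ge\operatorname{Re}z-|z|^2$ for $|z|\le1/2$, together with the Lipschitz property of $s$. Almost everywhere on $\mathcal C$,
$$\log\mathcal J_{\mathrm{id}+\epsilon F}\ge\epsilon n\Delta^2-C\epsilon m_*-C\epsilon^2(n\Delta^2+m_*^2)\ge\tfrac12\epsilon n\Delta^2-1.$$

By change of variables and Chernoff's bound, the initial configurations that first lie outside $\mathcal C$ at a given time $t<n$ have measure at most $e^nP^{\otimes n}(\mathcal C^c)\le e^{n(C-m_*)}$. By Lemma 1, those that stay in $\mathcal C$ and have $\epsilon\sum_{t<n}\mathrm{KSD}(\mu_t^n)^2>2m_*$ have measure at most $e^{n(1-m_*)}$. For large $C_1$, these bounds sum to at most $e^{-nH}$. Every other configuration satisfies
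$$\sum_{t<n}\mathrm{KSD}(\mu_t^n)^2\le2m_*/\epsilon\le CH^2.\qquad∎$$
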